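# A short proof of the Golub–Varga comparison of Chebyshev semi-iterative and successive overrelaxation methods

Claude

*Autonomous unpublished manuscript*

## § 1. Introduction

Consider the matrix equation

$$\vec u=B\vec u+\vec g, \tag{1.1}$$

in which $B$ is a real symmetric $N\times N$ matrix whose spectral radius $\varrho$ satisfies $0<\varrho<1$. GOLUB and VARGA [6] compared four iterative methods for (1.1), each of which multiplies the initial error, after $m$ steps, by a polynomial in $B$. The polynomial is $\tilde p_m$ for the Chebyshev semi-iterative method, and $s_m(x)=x^m$ for the basic method. It is $r_m$ or $t_m$ for two ways of starting the successive overrelaxation (or second order Richardson) method, with the optimum factor

$$\omega_b=\frac{2}{1+\sqrt{1-\varrho^2}}. \tag{1.2}$$

If $\tau$ denotes the spectral norm, their main result [6, Theorem 1] is

$$\tau(\tilde p_m(B))<\tau(r_m(B))<\tau(t_m(B))\leqq\tau(s_m(B))=\varrho^m,\qquad m>1, \tag{1.3}$$

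the last inequality being strict for $m>2$.\*

The proof in [6] solves a difference equation, evaluates the norms, and compares the results. The evaluation of $\tau(r_m(B))$ is referred to GOLUB's thesis [5], the first inequality rests on the uniqueness of the minimax polynomial, and the other two are left to the reader. The shortest route known to me keeps this plan, but writes $r_m$ explicitly in terms of the Chebyshev polynomials of the first and second kinds. This formula appears in BERTHIER, BACH and GAILLARD [2], PAQUETTE et al. [8, § A.2], and GOUJAUD et al. [7, Theorem B.2]. One then bounds the two terms, and still has to compare the resulting expressions for the norms.

The proof below needs no formula for $r_m$ or its norm, no polynomials of the second kind, and no minimax theorem. It rests on one observation: *a step with factor $\omega_b$ is an average of continuing a Chebyshev iteration and restarting it.* All three inequalities of (1.3) then follow from the fact that a weighted mean lies between its extreme terms. The same argument covers every fixed factor $1<\omega\leqq\omega_b$.

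That the Chebyshev factors exceed $\omega_b$ was already noted in [6, § 2]. Two other earlier ideas are related to the argument. ASKEY [1] and SZWARC [9] deduce positive expansions of orthogonal polynomials from inequalities between recurrence coefficients. Random resetting of the velocity takes the place of friction in BOU-RABEE and SANZ-SERNA [3] and in FU and WIBISONO [4]. I have not found the decomposition of Lemma 1 in the literature, and no result of these papers is assumed.

In § 2 we define the methods and derive what is needed about the Chebyshev iteration. In § 3 we prove (1.3), and § 4 contains two remarks.

\* In [6] the last inequality is printed as strict for all $m>1$. This cannot hold at $m=2$, since $t_2(B)=s_2(B)=B^2$ by the definitions given there. Every other case is proved here as printed. The hypothesis of [6] that $B$ is primitive is not needed.

## § 2. Symmetric Matrices

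Each of the four methods begins with the basic step $\vec\zeta^{(1)}=B\vec\zeta^{(0)}+\vec g$, and continues with

$$\vec\zeta^{(m+1)}=\gamma_{m+1}\{B\vec\zeta^{(m)}+\vec g-\vec\zeta^{(m-1)}\}+\vec\zeta^{(m-1)},\qquad m\geqq1,$$

for some factors $\gamma_2,\gamma_3,\dots$. The error is then $\vec u-\vec\zeta^{(m)}=f_m(B)(\vec u-\vec\zeta^{(0)})$, where

$$f_0=1,\qquad f_1=x,\qquad f_{m+1}=\gamma_{m+1}\,xf_m+(1-\gamma_{m+1})f_{m-1}. \tag{2.1}$$

In particular, each $f_m$ is even or odd.

Fix $\omega$ with $1<\omega\leqq\omega_b$. Taking every factor equal to $1$ gives $s_m=x^m$, and taking every factor equal to $\omega$ gives $r_m$. The second starting procedure of [6] takes $\gamma_2=1$ and all later factors equal to $\omega$. It is thus one basic step followed by the method $r$, so that

$$t_m=x\,r_{m-1},\qquad m\geqq1. \tag{2.2}$$

The Chebyshev polynomials satisfy $C_j(\cos\vartheta)=\cos j\vartheta$, $C_j(\cosh\sigma)=\cosh j\sigma$, and $C_{j+1}=2xC_j-C_{j-1}$. Choose $\sigma>0$ with $\cosh\sigma=1/\varrho$. The Chebyshev semi-iterative method has

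$$\tilde p_j(x)=\frac{C_j(x/\varrho)}{\cosh j\sigma},\qquad \tilde p_j(1)=1.$$

By the addition formula for $\cosh$, the ratios of successive values at $x=\varrho$ are

$$a_{j+1}\equiv\frac{\tilde p_{j+1}(\varrho)}{\tilde p_j(\varrho)}=\frac{\cosh j\sigma}{\cosh (j+1)\sigma}=\frac{\varrho}{1+\sqrt{1-\varrho^2}\,\tanh j\sigma},\qquad j\geqq0. \tag{2.3}$$

The recurrence for $C_j$, with the normalization $\tilde p_j(1)=1$, shows that the $\tilde p_j$ satisfy (2.1) with the factors $\omega_{j+1}=2a_{j+1}/\varrho$, $j\geqq1$. Since $\tanh j\sigma$ increases strictly from $0$ and stays below $1$, (2.3) gives

$$\varrho=a_1>a_2>a_3>\cdots,\qquad\text{and}\qquad \omega_{j+1}>\omega_b\quad(j\geqq1). \tag{2.4}$$

Call a real polynomial $f$ *peaked* if $f(\varrho)>0$ and $|f(x)|\leqq f(\varrho)$ for $-\varrho\leqq x\leqq\varrho$. Every $\tilde p_j$ is peaked, because $|\cos j\vartheta|\leqq1$. Sums, products and positive multiples of peaked polynomials are peaked. As $B$ is symmetric, $\tau(f(B))$ is the largest value of $|f|$ at the eigenvalues of $B$. These lie in $[-\varrho,\varrho]$ and include $\varrho$ or $-\varrho$. Hence

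$$\tau(f(B))=f(\varrho)\qquad\text{if $f$ is peaked, and is even or odd.} \tag{2.5}$$

## § 3. Symmetric Matrices: Comparison of Methods

For $j\geqq1$ we have $1<\omega<\omega_{j+1}$ by (2.4), so $\omega=\theta_j\,\omega_{j+1}+(1-\theta_j)\cdot1$ for some $0<\theta_j<1$. The step (2.1) is affine in its factor, and therefore

$$\omega x\,\tilde p_j+(1-\omega)\,\tilde p_{j-1}=\theta_j\,\tilde p_{j+1}+(1-\theta_j)\,x\,\tilde p_j. \tag{3.1}$$

The first term on the right continues the Chebyshev iteration. The second restarts it, since $x=\tilde p_1$.

We show by induction on $m$ that there are peaked polynomials $h_1,\dots,h_m$, depending on $m$, with

$$r_{m-1}=\sum_{j=1}^m h_j\,\tilde p_{j-1},\qquad r_m=\sum_{j=1}^m h_j\,\tilde p_j. \tag{3.2}$$

For $m=1$, take $h_1=1$. Given (3.2), the recurrence for $r_{m+1}$ and (3.1) yield

$$r_{m+1}=\sum_{j=1}^m h_j\{\theta_j\,\tilde p_{j+1}+(1-\theta_j)\,\tilde p_j\,\tilde p_1\},$$

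while, since $\tilde p_0=1$,

$$r_{m}=\sum_{j=1}^m h_j\{\theta_j\,\tilde p_{j}+(1-\theta_j)\,\tilde p_j\,\tilde p_0\}.$$

These two equations are (3.2) for $m+1$, with the peaked polynomials

$$h_1'=\sum_{j=1}^m(1-\theta_j)\,h_j\,\tilde p_j,\qquad h_{j+1}'=\theta_j\,h_j\quad(1\leqq j\leqq m). \tag{3.3}$$

This proves

**Lemma 1.** *If $0<\varrho<1$ and $1<\omega\leqq\omega_b$, then for each $m\geqq1$ the equations (3.2) hold with peaked polynomials $h_1,\dots,h_m$. In particular, $r_m$ is peaked.*

By (2.2), $t_m$ is peaked as well. Thus (2.5) applies to all four methods, and it remains only to compare values at $x=\varrho$. At this point (3.2) gives

$$\frac{r_m(\varrho)}{r_{m-1}(\varrho)}=\frac{\sum_{j=1}^m w_j\,a_j}{\sum_{j=1}^m w_j},\qquad w_j=h_j(\varrho)\,\tilde p_{j-1}(\varrho)>0.$$

The right side is a mean, with positive weights, of the numbers $\varrho=a_1>\cdots>a_m$. Hence

$$a_m\,r_{m-1}(\varrho)<r_m(\varrho)<\varrho\,r_{m-1}(\varrho),\qquad m>1. \tag{3.4}$$

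Starting from $r_1(\varrho)=a_1=\varrho$ and applying (3.4) repeatedly, we obtain for $m>1$

$$\tilde p_m(\varrho)=a_1a_2\cdots a_m<r_m(\varrho)<\varrho\,r_{m-1}(\varrho)=t_m(\varrho)\leqq\varrho^m,$$

with equality in the last place only for $m=2$. In view of (2.5), we have proved

**Theorem 1.** *Let $B$ be real and symmetric with spectral radius $0<\varrho<1$, and let $\omega=\omega_b$, or more generally $1<\omega\leqq\omega_b$. Then for every $m>1$,*

$$\tau(\tilde p_m(B))<\tau(r_m(B))<\tau(t_m(B))\leqq\tau(s_m(B))=\varrho^m.$$

*The last inequality is strict for $m>2$, and is an equality for $m=2$.*

## § 4. Remarks

Neither remark is needed for Theorem 1.

First, (3.3) has a simple meaning. Run the Chebyshev method, and whenever the current run has lasted $j$ steps, continue it with probability $\theta_j$ and restart it otherwise. The expected error polynomial after $m$ steps is $r_m$, and $h_j\tilde p_j$ is the contribution of the histories whose last run has length $j$. The four methods are therefore all Chebyshev iterations. In order of increasing norm, they are restarted never, at random, after the first step and then at random, and after every step.

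Second, the values of the norms found in [6] follow at once. If $\omega=\omega_b$ and $x=\varrho$, the recurrence for $r_m$ has the double characteristic root $(\omega_b-1)^{1/2}=\varrho/(1+\sqrt{1-\varrho^2})$. Fitting the initial values $1$ and $\varrho$, and using (2.5), we find

$$\tau(r_m(B))=(\omega_b-1)^{m/2}\left\{1+m\sqrt{1-\varrho^2}\right\},\qquad \tau(t_m(B))=\varrho\,\tau(r_{m-1}(B)),\qquad m\geqq1.$$

These are formulas (3.23) and (3.30) of [6].

## References

[1] ASKEY, R.: Orthogonal expansions with positive coefficients II. SIAM J. Math. Anal. **2**, 340–346 (1971).

[2] BERTHIER, R., F. BACH and P. GAILLARD: Accelerated gossip in networks of given dimension using Jacobi polynomial iterations. arXiv:1805.08531 (2018).

[3] BOU-RABEE, N., and J. M. SANZ-SERNA: Randomized Hamiltonian Monte Carlo. Ann. Appl. Probab. **27**, 2159–2194 (2017).

[4] FU, Q., and A. WIBISONO: Hamiltonian descent algorithms for optimization: accelerated rates via randomized integration time. arXiv:2505.12553 (2025).

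[5] GOLUB, G. H.: The use of Chebyshev matrix polynomials in the iterative solution of linear equations compared with the method of successive overrelaxation. Doctoral Thesis, University of Illinois, 1959.

[6] GOLUB, G. H., and R. S. VARGA: Chebyshev semi-iterative methods, successive overrelaxation iterative methods, and second order Richardson iterative methods. Part I. Numerische Mathematik **3**, 147–156 (1961).

[7] GOUJAUD, B., D. SCIEUR, A. DIEULEVEUT, A. TAYLOR and F. PEDREGOSA: Super-acceleration with cyclical step-sizes. Proceedings of AISTATS, PMLR **151** (2022); arXiv:2106.09687.

[8] PAQUETTE, C., B. VAN MERRIËNBOER, E. PAQUETTE and F. PEDREGOSA: Halting time is predictable for large models: a universality property and average-case analysis. arXiv:2006.04299 (2020).

[9] SZWARC, R.: Connection coefficients of orthogonal polynomials. Canad. Math. Bull. **35**, 548–556 (1992).
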